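# Undecidability in Repeated Games with Restarts at Fixed Rational Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated game with restarts, a player who abandons the agreed sequence of actions must begin it again with new partners. The known algorithms for finding optimal stable sequences let the discount factor tend to 1, and Fleischmann, Fragkia, and Berker [IJCAI '25] asked what happens when it is fixed. We show that, for pure sequences and fixed player roles, their two main problems become unsolvable at every rational discount factor in $(0,1)$. In symmetric two-player games, it is undecidable whether the unique action pair of maximum welfare can be the goal of a stable sequence. Even when it can, no algorithm approximates the minimum hazing within any constant factor. With twelve players, and without requiring sequences to be eventually periodic, stable sequences can encode the infinite computations of any nondeterministic Turing machine. Their existence is then undecidable, their optimal welfare cannot be approximated, and some games have stable sequences but no computable one.

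## 1 Introduction

Cooperation is hard to sustain when a cheater can walk away and find a new partner. One remedy is to make new relationships costly. In a repeated game *with restarts* (Berker and Conitzer, 2024), everyone agrees on a sequence of actions, and a player who deviates is sent back to its beginning with someone else. Consider the game in Table 1, with discount factor $\beta=1/2$.

| | $C$ | $D$ |
|---|---|---|
| $C$ | 3, 3 | 0, 4 |
| $D$ | 4, 0 | 1, 1 |

*Table 1: A prisoner's dilemma*

Playing $(C,C)$ forever is worth $6$ to each player. It is unstable, because defecting and restarting is worth $4+\frac12\cdot6=7$. Now put one round of $(D,D)$ in front. A new relationship is worth only $4$, so defecting from $(C,C)$ yields $4+\frac12\cdot4=6$, and nobody gains by it. The opening round is called the *hazing period*, and $(C,C)$ is the *goal*.

Given a game and a goal, we would like to know whether some hazing period sustains the goal, and how cheaply. Fleischmann, Fragkia, and Berker (2025) study both problems as $\beta\to1$ and leave fixed discount factors open. This is the question we take up:

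> *Can we find and optimize stable sequences for players with a given discount factor?*

For exact stability of pure sequences with fixed roles, the answer is no, for every rational $\beta\in(0,1)$.

- **Two players.** It is undecidable whether a goal can be sustained, and minimum hazing cannot be approximated within any constant factor. Both hold for symmetric games whose goal is the unique action pair of maximum welfare (Theorem 6 and Corollary 7).
- **Three players.** It is undecidable whether a given stable sequence maximizes welfare (Corollary 8).
- **Twelve players.** When arbitrary infinite sequences are allowed, it is undecidable whether any stable sequence exists. Optimal welfare cannot be approximated, and all stable sequences may be noncomputable (Theorem 9 and Corollary 10).

### 1.1 Related Work

Trust-building under anonymous rematching has a long history in economics; see Kranton (1996), Ghosh and Ray (1996), and Fujiwara-Greve and Okuno-Fujiwara (2009). Berker and Conitzer (2024) began its algorithmic study, for symmetric strategies in symmetric games. Russell, Leung, and Turrini (2026) study which sequences are selected by replicator dynamics in the prisoner's dilemma. The results closest to ours are the following.

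**Theorem 1** (Informal summary of Fleischmann, Fragkia, and Berker, 2025). *Consider a two-player game with restarts.*

1. *For large enough $\beta$, a goal can be sustained if, at some action pair, each player's best-response payoff is below her average payoff in the goal.*
2. *Minimizing hazing in the limit $\beta\to1$ is weakly NP-hard.*
3. *If the goal consists of action pairs of maximum welfare, and a feasible bound on the hazing is given, this limit problem can be solved in pseudo-polynomial time.*

Our two-player results show that, at a fixed rational $\beta$, there is no decidable characterization of the sustainable goals, and no algorithm at all for the problem in part 3.

Fixed discounting is known to cause difficulty elsewhere. The *target discounted-sum problem* of Boker, Henzinger, and Otop (2015) asks whether some sequence of rewards has a prescribed discounted sum. Bertrand et al. (2026) list it as open, and it reduces to equilibrium problems in discounted games on graphs (Brice, 2026). However, it is decidable when $1/\beta$ is an integer, and also when only eventually periodic sequences are allowed. Theorem 6 holds under both restrictions at once. Its source is a feature specific to restarts: the outside option is the value of the very sequence being chosen.

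Ummels and Wojtczak (2009) prove undecidability results for equilibria of multiplayer stochastic games. Our games have neither states nor chance moves. Dargaj and Simonsen (2020) study computable strategies in repeated games that have no computable best response. That is a property of particular strategies, whereas Corollary 10 concerns all stable sequences of a game.

Our proofs borrow several ideas. Comparing a word with its own suffixes goes back to Parry (1960), and its connection with Sturmian words is surveyed by Allouche and Glen (2010). Our telescoping payoffs are a form of potential-based shaping (Ng, Harada, and Russell, 1999), and we store states in incomparable vectors as Hopcroft and Pansiot (1979) do. Reading one word with two heads is a classical route to undecidability (Rosenberg, 1966), as is guessing a bound on a machine's counters (Alur, Henzinger, and Vardi, 1993). Running a computation on a forced aperiodic scaffold is the strategy of Berger (1966) for tilings.

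### 1.2 Motivating Examples

In both examples $\beta=1/3$ and all payoffs along the sequence are $0$ or $1$. A player then ranks payoff streams lexicographically, since one unit today outweighs all later units.

**Early rounds set a precedent.** A player can always restart, so every suffix of her payoff stream must be at least as good as the whole stream. If her stream begins with $0001$, she will never accept four zeros in a row, however late they come.

**Opposed players force a replay.** Suppose that the two players' payoffs sum to $1$ in each of the first $n$ rounds, and again in each of $n$ consecutive later rounds. At the first difference between these two stretches, one player would do worse in the later stretch, and she would have preferred to restart. So the two stretches have identical payoffs. Since $n$ is arbitrary, the opening of the sequence acts as an unbounded memory that can be read back later.

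### 1.3 Organization of the Paper

Section 2 fixes the model. Section 3 shows that a game can impose comparisons like those above at times chosen by a finite automaton. Section 4 applies this to goal sequences and hazing, and Section 5 to the existence of stable sequences. Section 6 gives two variants that can be solved, and Section 7 lists open problems. The proofs omitted from the main text are in Appendix A.

## 2 Preliminaries

A game $\Gamma$ has $K\ge2$ players, a finite set $A=A^{(1)}\times\dots\times A^{(K)}$ of action profiles, and payoffs $p=(p^{(1)},\dots,p^{(K)}):A\to\mathbb Q^K$. Clearing denominators gives integer payoffs and affects none of our undecidability results.

- The *welfare* of a payoff vector is the sum of its coordinates.
- The *deviation payoff* $d_a^{(i)}$ is the largest payoff that player $i$ can obtain when the others play as in $a$.
- Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\mathbb N$ includes $0$.

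**Throughout, $\beta\in(0,1)$ is an arbitrary fixed rational number.** The games we construct depend on $\beta$. For $\sigma\in A^{\mathbb N}$, write
$$V_k=\sum_{t\ge0}\beta^t p(\sigma_{k+t})$$
for the vector of continuation utilities at round $k$. The welfare of $\sigma$ is that of $V_0$.

**Definition 2** (Stable sequence). A sequence $\sigma\in A^{\mathbb N}$ is *stable* if
$$d_{\sigma_k}+\beta V_0\le V_k\qquad\text{for all }k\in\mathbb N. \tag{1}$$

For two players, this is a rearrangement of the definition of Fleischmann, Fragkia, and Berker. In general, a deviation dissolves the group, and the deviator restarts in the same role. Condition (1) is equivalent to
$$\beta\,(V_{k+1}-V_0)\ge d_{\sigma_k}-p(\sigma_k). \tag{2}$$
In particular, every stable sequence satisfies $V_k\ge V_0$ for all $k$.

**Definition 3** (Goal and hazing). A sequence has *goal sequence* $\gamma\in A^r$ if it consists of a finite *hazing period* followed by $\gamma$ repeated forever. If the goal is a single profile of maximum welfare $W$, the *total hazing* of the sequence is the discounted welfare it forgoes:
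$$\sum_{t\ge0}\beta^t\Big(W-\sum_i p^{(i)}(\sigma_t)\Big).$$

An algorithm approximates a quantity $x\ge0$ *within factor* $\rho\ge1$ if it outputs a rational in $[x/\rho,\rho x]$. The classes $\Sigma^0_1$ and $\Pi^0_1$ consist of the recursively enumerable sets and their complements.

## 3 Stable Sequences as Self-Comparing Words

We first define automata that compare their output with its own beginning.

**Definition 4** (Checker). A *$K$-track checker* is a finite directed multigraph with a start vertex $s$ that has no incoming edges. Each edge $e$ has a label $\ell(e)\in\mathbb N^K$, and each vertex $v\ne s$ has a set $M(v)\subseteq[K]$ of *marked* tracks. A *sink* is an unmarked vertex whose only outgoing edge is a loop.

A *run* is an infinite path $e_0e_1\cdots$ from $s$. Its *track* $i$ is the word $\ell^{(i)}(e_0)\ell^{(i)}(e_1)\cdots$. The run is *valid* if, whenever $e_k$ leaves a vertex that marks $i$,
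$$\ell^{(i)}(e_k)\,\ell^{(i)}(e_{k+1})\cdots\ \ge_{\rm lex}\ \ell^{(i)}(e_0)\,\ell^{(i)}(e_1)\cdots.$$

We say that such a mark starts a *comparison*, which *reads* position $t$ while the run writes position $k+t$. The comparison is *tied* until the two digits first differ. It is then *won* if the written digit is larger and *lost* otherwise. A run is valid exactly when no comparison is ever lost.

To *stretch* a checker by a factor $m$, replace each edge other than a sink's loop by a path of $m$ edges with the same label, leaving the new vertices unmarked. Runs of the two graphs correspond bijectively.

A two-track checker is *mirrored* if its graph has an involution with the following properties. It exchanges the two tracks in all labels and marks, and it fixes only $s$, one sink, and that sink's loop.

**Theorem 5.** *From a $K$-track checker with $K\ge2$, one can compute a stretch factor $m$, a constant $B$, and a $K$-player game with the following properties. The edges of the stretched checker are among every player's actions.*

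1. *A sequence $\sigma$ is stable if and only if $\sigma_k=(e_k,\dots,e_k)$ for all $k$, where $e_0e_1\cdots$ is the stretched version of a valid run.*
2. *Such a sequence has $V_0=\sum_t\beta^t\ell(e_t)-B\mathbf 1$, and the tracks of the run can be computed from $V_0$.*
3. *The profile $(e,\dots,e)$ has welfare at most $\sum_i\ell^{(i)}(e)$, with equality unless $e$ leaves $s$. All other profiles have negative welfare.*
4. *If $K=2$ and the checker is mirrored, the game is symmetric once each edge action of player 2 is renamed as its mirror image.*

*Proof Sketch.* Stretching makes discounted sums behave lexicographically. We give each vertex $v$ a potential $\Phi(v)\in\mathbb Q^K$ and let an edge $e$ from $u$ to $v$ pay $\ell(e)+\Phi(u)-\beta\Phi(v)$. Potentials telescope along a path. Away from $s$ they have zero welfare and lie far apart, so any break in the path makes some player deviate. Deviation payoffs are chosen to turn (2) into the desired comparison at a mark, and to make it vacuous elsewhere. Extra actions modeled on rock-paper-scissors exclude all other profiles.

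## 4 Goal Sequences and Minimum Hazing

We can now settle, at fixed $\beta$, the complexity of deciding which goals can be sustained.

**Theorem 6.** *Deciding whether a given $\gamma$ is the goal sequence of a stable sequence in a given two-player game is $\Sigma_1^0$-complete. This holds even if the game is symmetric and $\gamma$ is a single pair $(c,c)$ that is the unique action pair of maximum welfare.*

*Proof Sketch.* The hazing period opens with a guessed list $c_0,c_1,\dots,c_T$ of counter values for a two-counter machine. It then replays this list with one player a block ahead of the other. If the machine's next instruction adds $\delta$ to the counters, the replay forces $c_{j-1}+\delta$ to be lexicographically at most $c_j$. This alone is too weak, since a strict inequality lets the players escape the replay. A second replay with the roles exchanged gives the opposite inequality. The first error in the list would violate one of the two, so the goal can be reached only if the machine halts.

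**Corollary 7.** *Consider symmetric two-player games, with the unique action pair of maximum welfare as the goal.*

1. *Among games in which this goal can be sustained, no computable function of the game bounds the length of the shortest hazing period that sustains it.*
2. *For every $\rho\ge1$, no algorithm approximates within factor $\rho$ the infimum of total hazing over stable sequences with this goal. This holds even if one such sequence is part of the input.*

A third player can absorb the fluctuations in welfare during the replays. This gives a result that does not mention a goal.

**Corollary 8.** *Given a three-player game and an eventually periodic stable sequence, it is undecidable whether some stable sequence has greater welfare.*

## 5 Existence Results

The games of Theorem 6 always have stable sequences, since the players may go on guessing forever. This is unavoidable for a construction that begins with an unbounded guess, because a limit of stable sequences is stable. To make existence undecidable, we must force the players to keep computing.

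**Theorem 9.** *From a nondeterministic Turing machine $\mathcal N$, one can compute a twelve-player game whose stable sequences are in bijection with the infinite computations of $\mathcal N$ on blank tape. The bijection is computable in both directions. The computation can also be recovered effectively from the utility vector $V_0$.*

*Proof Sketch.* The players form six pairs, and time is divided into phases whose lengths are Fibonacci numbers. In each phase two pairs replay their own pasts, at different offsets, while four pairs rest. All pairs record a common bit in each step. The two replaying pairs have opposite preferences over this bit, so neither can escape. They can replay simultaneously because the bits spell the Fibonacci word, whose prefixes have two overlapping periods.

Resting pairs write down the time at which each phase ends. When these records are replayed, they tell the checker when to end a later, longer phase. At exactly that point the two replays disagree, which releases the older pair. In every second phase, a replaying pair recites a configuration of $\mathcal N$ and a resting pair must write a successor.

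**Corollary 10.** *For twelve-player games, the following hold.*

1. *Deciding whether a stable sequence exists is $\Pi^0_1$-complete.*
2. *Some game has stable sequences, but none that is computable and none whose utility vector is computable.*
3. *For every $\rho\ge1$, no algorithm approximates within factor $\rho$ the maximum welfare of a stable sequence. This holds even for games with nonnegative payoffs and a pure Nash equilibrium.*
4. *Deciding whether an eventually periodic stable sequence exists is $\Sigma_1^0$-complete.*

Parts 1–3 range over all infinite sequences, as in Berker and Conitzer (2024). Part 4 covers the convention of Fleischmann, Fragkia, and Berker (2025), who restrict attention to eventually periodic ones.

## 6 Decidable Variants

Our reductions need the value of restarting to be unknown in advance, and they need incentives to hold exactly. We record what happens when either feature is removed.

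**Remark 11.** Suppose that $1/\beta$ and the payoffs are integers, and that a rational vector $z$ is given. Then it is decidable whether some stable sequence has $V_0=z$. Indeed, $V_{k+1}=(V_k-p(\sigma_k))/\beta$, so the vectors $V_k$ lie in a bounded part of a fixed lattice. It suffices to search this finite set for an infinite path from $z$ that respects (1). This is the usual argument for target discounted sums (Boker, Henzinger, and Otop, 2015).

Call a sequence *$\varepsilon$-stable* if it satisfies (1) with $\varepsilon\mathbf 1$ added to the right-hand side. Discretizing continuation utilities, in the spirit of Abreu, Pearce, and Stacchetti (1990), gives the following.

**Proposition 12.** *Fix $K$. Given a $K$-player game with payoffs in $[-R,R]$ and a rational $\varepsilon>0$, one can do one of the following in time polynomial in the input size and $R/\varepsilon$:*

- *correctly report that no stable sequence exists; or*
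- *output an eventually periodic $\varepsilon$-stable sequence whose welfare is at least that of every stable sequence, minus $\varepsilon$.*

## 7 Directions for Future Work

We do not know whether the existence of a stable sequence is decidable for two players, or for any number of players below twelve. Our construction lets some players rest while others replay, and two players seem to leave no room for this. Two-player welfare maximization without a prescribed goal is also open.

A second direction is random reassignment of roles after a restart. Both players then share one outside option, whereas our replays use a separate one for each player.

Finally, we have considered only pure sequences. Public randomization would make sets of continuation utilities convex and destroy the lexicographic structure used here. It would be interesting to know whether it makes exact optimization possible.

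## A Omitted proofs

### A.1 Proof of Theorem 5

**Step 1: Stretching.** Let $D\ge1$ bound all digits in the labels. Choose $m$ so that $b=\beta^m$ satisfies $Db/(1-b)<1$. Then the map $x\mapsto\sum_j b^jx_j$ on $\{0,\dots,D\}^{\mathbb N}$ is strictly increasing for the lexicographic order. Moreover, words with a common prefix and different next digits are sent into disjoint closed intervals. So $x$ can be computed from its image.

From now on we work in the checker stretched by $m$, with edge set $E$. For any sequence of edges $e_0,e_1,\dots$, put
$$L_k=\sum_{t\ge0}\beta^t\ell(e_{k+t})\in[0,C]^K,\qquad\text{where } C=\frac{D}{1-\beta}.$$
If the sequence is the stretched version of a run with track $i$ equal to $x$, then
$$L^{(i)}_{mk}=\frac{1-b}{1-\beta}\sum_jb^jx_{k+j}.$$
Marked vertices are visited only at multiples of $m$. Hence the run is valid exactly when $L_k^{(i)}\ge L_0^{(i)}$ whenever $e_k$ leaves a vertex that marks $i$.

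**Step 2: Potentials.** Put $C'=2C/(1-\beta)$ and fix a rational $\Lambda>KC'$. Give the vertices $v\ne s$ distinct integers $\nu(v)$, and set
$$\Phi(v)=\Lambda\,\nu(v)\,(1,-1,0,\dots,0).$$
Choose a rational $B>C'+\Lambda\max_v|\nu(v)|$ and set $\Phi(s)=-B\mathbf 1$. For an edge $e$ from $u$ to $v$, define
$$\pi(e)=\ell(e)+\Phi(u)-\beta\Phi(v),\qquad
g^{(i)}(e)=\begin{cases}\Phi^{(i)}(v)+B&\text{if } i\in M(v),\\ \Phi^{(i)}(v)+B-C&\text{otherwise.}\end{cases}$$
Since $v\neq s$, we have $g(e)\ge0$.

**Claim.** *Let $e_0,e_1,\dots$ be any sequence of edges, and let $V_k=\sum_t\beta^t\pi(e_{k+t})$. Then*
$$V_{k+1}-V_0\ge g(e_k)\quad\text{for all }k \tag{3}$$
*if and only if the sequence is the stretched version of a valid run.*

*Proof.* Let $e_k$ go from $u_k$ to $v_k$. If the sequence is a run, the potentials telescope:
$$V_k=\Phi(u_k)+L_k. \tag{4}$$
Coordinate $i$ of (3) then says $L^{(i)}_{k+1}\ge L^{(i)}_0$ if $i\in M(v_k)$. Otherwise it says $L^{(i)}_{k+1}\ge L_0^{(i)}-C$, which always holds. By Step 1, a run satisfies (3) exactly when it is valid.

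It remains to show that (3) forces the sequence to be a run. Put
$$U_k=V_k-L_k=\sum_t\beta^t\big(\Phi(u_{k+t})-\beta\Phi(v_{k+t})\big).$$
From (3) we get
$$U_{k+1}-U_0\ge\Phi(v_k)+(B-2C)\mathbf 1. \tag{5}$$

We first show that $u_k=s$ exactly when $k=0$. Let $\theta_k=\sum_t\beta^t\,\mathbb I[u_{k+t}=s]$ and $\xi=2C/B$, so that $\xi/(1-\beta)<1$. The coordinates of $U_k$ have mean $-B\theta_k$. Averaging the coordinates of (5) therefore gives
$$\theta_0-\theta_{k+1}\ge1-\xi.$$
For $k=0$ this reads $\mathbb I[u_0=s]-(1-\beta)\theta_1\ge1-\xi>0$. Thus $u_0=s$ and $\theta_1\le\xi/(1-\beta)$. For every $k$ it follows that
$$\theta_{k+1}\le\beta\theta_1+\xi\le\frac{\xi}{1-\beta}<1,$$
so $u_{k+1}\ne s$.

We next show that consecutive edges meet. Let $Z_k=U_{k+1}-\Phi(v_k)$. Its coordinates sum to zero, and $U_k=\Phi(u_k)+\beta Z_k$. In particular $U_0=-B\mathbf 1+\beta Z_0$, so (5) becomes
$$Z_k\ge\beta Z_0-2C\mathbf 1.$$
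Taking $k=0$ gives $Z_0\ge-C'\mathbf 1$, and then $Z_k\ge-C'\mathbf 1$ for all $k$. Since the coordinates of $Z_k$ sum to zero, each lies in $[-C',(K-1)C']$. Hence the first coordinate of
$$\Phi(u_{k+1})-\Phi(v_k)=Z_k-\beta Z_{k+1}$$
has absolute value at most $KC'<\Lambda$. This forces $u_{k+1}=v_k$. ∎

**Step 3: The game.** Put $q(e)=\pi(e)+\beta g(e)\ge\pi(e)$. Let $R\ge1$ be a rational bound on the absolute values of all coordinates of all $\pi(e)$ and $q(e)$, and put $N=2KR/(1-\beta)$.

Every player has action set $E\sqcup\mathbb Z_{K+1}$. We call the elements of $\mathbb Z_{K+1}$ *numbers*, and read player indices cyclically. A *unanimous* profile $(e,\dots,e)$ with $e\in E$ pays $\pi(e)$. In any other profile $a$, player $i$ receives:

- $-N$ if she plays an edge;
- $q^{(i)}(e)$ if she plays a number and all others play the same edge $e$;
- $-N$ if she and player $i+1$ both play numbers and $a^{(i)}\ne a^{(i+1)}+1$ in $\mathbb Z_{K+1}$;
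- $0$ in all remaining cases.

This game has three properties.

- At $(e,\dots,e)$, the vector of deviation payoffs is $q(e)$.
- At every profile, every player can obtain at least $-R$ by choosing a suitable number.
- At every non-unanimous profile, someone receives $-N$. This is clear if someone plays an edge. If all play numbers, the $K$ equations $a^{(i)}=a^{(i+1)}+1$ cannot all hold, since their sum would give $K=0$ in $\mathbb Z_{K+1}$.

Let $\sigma$ be stable. By (1) at $k=0$ and the second property, $V_k\ge V_0\ge-\frac R{1-\beta}\mathbf 1$ for all $k$. If $\sigma_k$ were not unanimous, some player would have
$$V_k^{(i)}\le-N+\frac{\beta R}{1-\beta}<-\frac R{1-\beta}.$$
So every $\sigma_k$ is unanimous. For sequences of unanimous profiles, (2) is exactly (3). The Claim now proves part 1.

Part 2 follows from (4) and Step 1. For part 3, the potentials have welfare $0$, except that $\Phi(s)$ has negative welfare. A non-unanimous profile has welfare at most $-N+(K-1)R<0$.

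**Step 4: Symmetry.** Suppose that the checker is mirrored, and write a bar for the involution. It extends to the stretched checker with no new fixed vertices or edges. We may therefore choose $\nu$ with $\nu(\bar v)=-\nu(v)$. Then $\pi(\bar e)$ and $q(\bar e)$ arise from $\pi(e)$ and $q(e)$ by exchanging coordinates.

After the renaming, the unanimous profiles are the pairs $(e,\bar e)$. Exchanging the players turns such a pair into $(\bar e,e)$ and exchanges its payoffs. All other pairs of edges pay $(-N,-N)$. A number played against the edge $f$ pays $q^{(1)}(\bar f)=q^{(2)}(f)$ in either role, and the opponent receives $-N$. On pairs of numbers the rules treat the two players alike. This proves part 4. ∎

### A.2 Proof of Theorem 6

An eventually periodic sequence has only finitely many distinct conditions (1), and they involve computable rationals. Enumerating hazing periods shows that the problem is in $\Sigma_1^0$.

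For hardness, let $\mathcal M$ be a deterministic two-counter machine whose initial state is not halting. In each step it looks at its state and at which counters are zero. It then changes state and adds some $(\delta^1,\delta^2)\in\{-1,0,1\}^2$ to the counters, never making one negative. Halting from counters $(0,0)$ is $\Sigma^0_1$-complete (Minsky, 1967). We add a third coordinate, which holds spare capacity, and record the instruction as
$$\delta=(\delta^1,\ \delta^2,\ -\delta^1-\delta^2).$$

**Blocks.** For $a=(a^1,a^2,a^3)\in\mathbb N^3$, let
$$[a]=0^{a^1}1\,0^{a^2}1\,0^{a^3}1.$$
For $a,b\in\mathbb N^3$ with equal coordinate sums, let $\langle a,b\rangle$ be the two-track word with $[a]$ on track 1 and the bitwise complement of $[b]$ on track 2. Let $\preceq$ be the lexicographic order on $\mathbb Z^3$, which is invariant under translation.

Suppose that a tied comparison is about to read a block for $c$, and that its track continues with a block for $a$. Looking at the first coordinate in which $a$ and $c$ differ gives the following rule.

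> $(\ast)$ If $a=c$, the comparison stays tied. On track 1 it is lost if $a\succ c$. On track 2 it is lost if $a\prec c$.

**The checker.** Write $!_S$ for a visit to a vertex that marks the tracks in $S$. All other vertices are unmarked. The paths from $s$ to the sink spell a *guess* followed by two *replays*:
$$\begin{aligned}
&\langle c_0,c_0\rangle\,(0,0)\ \langle c_1,c_1\rangle\,(0,0)\cdots\langle c_T,c_T\rangle\,(0,0)\ (2,2)\\
&!_{\{1,2\}}\ \langle a_0,a_0\rangle\,(0,1)\ \ !_{\{2\}}\ \langle a_1+\delta_1,a_1\rangle\,(0,0)\cdots(0,0)\,\langle a_J+\delta_J,a_J\rangle\,(1,1)\\
&!_{\{1,2\}}\ \langle b_0,b_0\rangle\,(1,0)\ \ !_{\{1\}}\ \langle b_1,b_1+\delta'_1\rangle\,(0,0)\cdots(0,0)\,\langle b_{J'},b_{J'}+\delta'_{J'}\rangle\,(1,1).
\end{aligned}$$
The sink's loop has label $(3,3)$. Here $T\ge0$ is arbitrary and $c_0\in\{0\}\times\{0\}\times\mathbb N$. The other vectors $c_j,a_j,b_j$ are arbitrary, subject to every block encoding a vector in $\mathbb N^3$.

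Track 1 *leads* in the first replay and track 2 leads in the second. The other track *trails*. Each replay simulates the control of $\mathcal M$ from its initial state. It obtains its $j$th instruction, $\delta_j$ or $\delta_j'$, by applying the zero tests to the preceding block on its leading track. It ends after the instruction that enters the halting state.

A finite automaton can enforce this format. The three $1$s of $[a+\delta]$ are displaced from those of $[a]$ by $\delta^1$, $\delta^1+\delta^2$, and $0$ positions, which are bounded amounts. A zero test only asks whether a stretch between markers is empty.

We show that some valid run reaches the sink if and only if $\mathcal M$ halts.

**If $\mathcal M$ halts.** Say that it halts after $T$ steps. Let $c_0=(0,0,2T)$, and obtain $c_j$ from $c_{j-1}$ by adding the $j$th instruction. All $c_j$ lie in $\mathbb N^3$. Take $a_0=b_0=c_0$, and $a_j=b_j=c_{j-1}$ for $1\le j\le T$.

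Each replay starts three comparisons. The first comparison on the trailing track is won at the separator after the first block. The other two stay tied until the final label $(1,1)$. There they read the separators after $c_T$ and $c_{T-1}$, whose digits are $0$, so both are won. The run is valid.

**If a valid run reaches the sink.** We prove the following statement by induction on $j\ge0$, for as long as $\mathcal M$ makes at least $j$ steps.

> We have $j\le T$, and the first two coordinates of $c_j$ are the counters of $\mathcal M$ after $j$ steps. In both replays, block $j$ on the leading track encodes $c_j$, and the simulated state after it is that of $\mathcal M$. If this state is not halting, then after the next separator the leading comparison is tied and about to read whatever follows the separator after $c_j$. At the same moment, the newer trailing comparison is tied and about to read $c_j$.

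For $j=0$, rule $(\ast)$ on both tracks gives $a_0=b_0=c_0$. The separator then keeps the leading comparison tied, and a new trailing comparison starts.

Suppose that the statement holds for $j-1$, and that $\mathcal M$ makes a $j$th step, with instruction $\delta$. Then both replays have a block $j$, and $\delta_j=\delta'_j=\delta$. If $j-1=T$, the leading comparison next reads the digit $2$ while a $0$ or $1$ is written, so it is lost. Hence $j\le T$.

Now apply $(\ast)$ four times. The first replay gives $a_j+\delta\preceq c_j$ and $a_j\succeq c_{j-1}$. The second gives $b_j+\delta\succeq c_j$ and $b_j\preceq c_{j-1}$. Therefore
$$c_j\ \preceq\ b_j+\delta\ \preceq\ c_{j-1}+\delta\ \preceq\ a_j+\delta\ \preceq\ c_j .$$
Equality holds throughout, so $c_j=c_{j-1}+\delta$ and all four comparisons stay tied. If the new state is not halting, they also stay tied across the separator $(0,0)$. This completes the induction. It follows that $\mathcal M$ makes at most $T$ steps.

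**The game.** Take the checker together with a copy whose tracks are exchanged. Identify their start vertices, their sinks, and the loops at their sinks. The result is mirrored, and it has a valid run reaching the sink exactly when the original does.

Apply Theorem 5, and let $c$ be the action given by the sink's loop. The game is symmetric. The pair $(c,c)$ has welfare $6$, and every other pair has welfare at most $4$. Stable sequences with goal $(c,c)$ correspond to valid runs that reach the sink, so one exists if and only if $\mathcal M$ halts. ∎

### A.3 Proofs of Corollaries 7 and 8

*Proof of Corollary 7.* (Part 1.) A computable bound would let us decide the problem of Theorem 6 by exhaustive search.

(Part 2.) Take the game built from $\mathcal M$ above. Let its payoffs lie in $[-R,R]$, and let $(v,v)$, with $v>0$, be the payoff of $(c,c)$. Give both players a new action $w$. Every pair containing $w$ pays $(-H,-H)$, where $H\ge2R/\beta$.

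The game remains symmetric, and $(c,c)$ remains the unique pair of maximum welfare. Deviation payoffs at the old pairs are unchanged. So a sequence without $w$ is stable exactly when it was stable before.

The sequence $(w,w),(c,c),(c,c),\dots$ is stable. Indeed, the left side of (2) is always $\beta(H+v)\ge2R$ for each player. The right side is $0$ in the first round and at most $2R$ afterwards. We supply this sequence as part of the input.

If $\mathcal M$ halts, some stable sequence with goal $(c,c)$ avoids $w$, and its total hazing is at most $4R/(1-\beta)$. Otherwise, every stable sequence with this goal uses $w$ in some round $k$. Both players then have
$$V_0^{(i)}\le V_k^{(i)}\le-H+\frac{R}{1-\beta},$$
so total hazing is at least $2H-2R/(1-\beta)$. Choose $H$ so that this exceeds $\rho^2\cdot4R/(1-\beta)$. An approximation within factor $\rho$ would then decide whether $\mathcal M$ halts. ∎

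*Proof of Corollary 8.* Add a third track, which is never marked, to the checker of Section A.2 before mirroring. Its digit is $0$ on the sink's loop and $4-\ell^{(1)}(e)-\ell^{(2)}(e)$ on every other edge $e$. Labels now sum to $6$ on the loop and to $4$ elsewhere. Apply Theorem 5.

Guesses can be arbitrarily long, so we can compute an eventually periodic run that stays in the guess forever. It meets no marks, so it gives a stable sequence. By part 2 of Theorem 5, another stable sequence has greater welfare exactly when its run reaches the sink. Such a sequence exists if and only if $\mathcal M$ halts. ∎

### A.4 Proof of Theorem 9

By Theorem 5, it suffices to build a twelve-track checker whose valid runs correspond effectively to the infinite computations of $\mathcal N$. The checker will be deterministic, so a run is determined by its tracks.

**Fibonacci words.** Let $S_1=0$, $S_2=01$, and $S_{n+1}=S_nS_{n-1}$, and put $F_n=|S_n|$. We use two standard facts (Lothaire, 2002).

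- **(F1)** For $n\ge2$, the last two bits of $S_n$ are $n\bmod 2$ and $(n+1)\bmod2$.
- **(F2)** For $n\ge3$, the word $S_{n-2}S_{n-1}$ is $S_n$ with its last two bits exchanged.

Both follow by induction. For (F2), compare $S_{n-1}S_n=S_{n-1}(S_{n-1}S_{n-2})$ with $S_{n+1}=S_{n-1}(S_{n-2}S_{n-1})$.

For $n\ge2$, let $I_n$ be the interval of positions $[F_n,F_{n+1})$. It has length $F_{n-1}$, and $S_{n+1}$ spells $S_{n-1}$ on it.

**Configurations.** Assume that $\mathcal N$ has one tape, infinite to the right. Write its configuration after $i$ steps as a word of length $i+1$, with the state attached to the scanned letter. A finite automaton that reads two such words in parallel can check that the second is a successor of the first.

**Cells.** A *tag* is a letter of the configuration alphabet or one of two new symbols, $\square$ and $\star$. Identify the tags with $0,\dots,h$. A *cell* $(b;\tau_0,\dots,\tau_5)$ consists of a bit and six tags.

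Group the twelve tracks into pairs indexed by $j\in\mathbb Z_6$. Let $o_j(b)=1$ if $b\equiv j\pmod2$, and $o_j(b)=0$ otherwise. The label of a cell gives pair $j$ the two digits
$$2\tau_j+o_j(b)\qquad\text{and}\qquad2(h-\tau_j)+o_j(b).$$
The label determines the cell. The two tracks of a pair are always marked together. Suppose that both comparisons of pair $j$ are tied, and that they read $(b';\tau')$ while $(b;\tau)$ is written. Then the following rule holds.

> $(\ast\ast)$ Neither comparison is lost at this cell if and only if $\tau_j=\tau_j'$ and $o_j(b)\ge o_j(b')$. In that case both stay tied if $b=b'$, and both are won if $b\ne b'$.

Indeed, a smaller tag loses on the first track, and a larger tag loses on the second.

**The checker.** The first $F_{10}=89$ cells are fixed. Their bits spell $S_{10}$. Every pair has tag $\square$ before position $F_6$, and tags $\square\cdots\square\star\square$ on each of $I_6,\dots,I_9$. There are two exceptions, both for pair $9\bmod 6$:

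- its first tag in $I_8$ is the initial configuration;
- its tags on $I_9$ repeat its tags on $[0,F_8)$.

This pair is marked just before position $F_9$. There are no other marks in the fixed part.

The checker then goes through *phases* $n=10,11,\dots$, remembering only $n\bmod 6$. In phase $n$, pair $n$ is *young*, pair $n-1$ is *old*, and the other four pairs *rest*. The young pair is marked at the start of the phase, and there are no other marks.

The checker finds the end of the phase as follows. It waits for the first cell in which the old pair's tag is $\star$. Among the cells after that one, the second in which the young pair's tag is $\star$ is the *alarm cell*. The phase ends with the cell after the alarm cell. To complete the phase, two conditions must hold.

- **(R1)** The alarm cell has bit $(n-1)\bmod2$. The last cell has bit $n\bmod2$, and the old pair's tag there is $\square$.
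- **(R2)** The tags of each resting pair have the form $\square\cdots\square\star\square$, with one exception when $n$ is even. Pair $n+1$ then has tags $Y\square\cdots\square\star\square$, where $Y$ is a successor of the configuration spelled by the old pair before its first $\square$ in this phase.

For each residue of $n$, the words that form a complete phase are a prefix-free regular language. Chain deterministic automata for these six languages in a cycle, giving each an initial vertex that is visited only at the start of a phase. Together with the fixed part, this defines the checker. It does not count the length of a phase, and it constrains only the last two bits of each.

**The invariant.** We show by induction on $n\ge10$ that any path of $F_n$ cells from $s$ on which no comparison has been lost has the following properties.

1. It ends at the start of phase $n$, and its bits spell $S_n$.
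2. The comparisons of pair $n-1$ that started at position $F_{n-1}$ are tied. All earlier comparisons have been won.
3. For $6\le r<n$, every pair other than $r$ and $r-1$ has tags $\square\cdots\square\star\square$ on $I_r$. The exception is pair $r+1$ for even $r\ge8$, whose tags there are $Y_r\square\cdots\square\star\square$. The words $Y_8,Y_{10},\dots$ form an initial part of a computation of $\mathcal N$.

The fixed part gives the case $n=10$. Assume the invariant for $n$, and consider position $F_n+t$ for $0\le t<F_{n-1}$. As long as they are tied, the young pair reads position $t$ and the old pair reads position $F_{n-2}+t$. Both positions are below $F_n$. Put $t^*=F_{n-1}-2$.

*The bits that are read.* The young pair reads $S_{n-1}$. The old pair reads the bits on $I_{n-2}\cup I_{n-1}$, which spell $S_{n-3}S_{n-2}$. By (F2), the two agree for $t<t^*$. By (F1) and (F2), at $t^*$ the young pair reads $(n-1)\bmod2$ and the old pair reads $n\bmod2$.

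*The tags that are read.* The old pair begins by reading $I_{n-2}$, and property 3 applies to it there. So it first reads $\star$ at
$$t=F_{n-1}-2-F_{n-2}=F_{n-3}-2.$$
If $n$ is even, the tags it reads begin with $Y_{n-2}\square$.

Since there are six pairs, property 3 applies to the young pair on $I_{n-4}$, $I_{n-3}$, and $I_{n-2}$. So for $F_{n-3}-2<t<F_{n-1}$, it reads $\star$ exactly at $t=F_{n-2}-2$ and at $t=t^*$.

*Cells with $t<t^*$.* We claim that both pairs stay tied, by induction on $t$. By $(\ast\ast)$, each must write the tag it reads. Both read the same bit $b'$. Their indices have opposite parity, so one of them has $o_j(b')=1$, and $(\ast\ast)$ forces the written bit to be $b'$. Thus both stay tied. By the description of the tags, none of these cells is the alarm cell.

*The cell $t=t^*$.* Again both pairs must write the tags they read, so this is the alarm cell. By (R1), its bit is $(n-1)\bmod2$. The young pair stays tied. For the old pair, $o_{n-1}$ is $1$ on the written bit and $0$ on the bit it reads, so both its comparisons are won.

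*The cell $t=t^*+1$.* By (R1), the bit is $n\bmod2$, which is the bit the young pair reads. The young pair must copy its tag, so it stays tied. The old pair's tag is $\square$.

The phase therefore occupies exactly $I_n$, and its bits spell $S_{n-1}$. Condition (R2) fixes the tags of the resting pairs, apart from the choice of a successor $Y_n$ of $Y_{n-2}$ when $n$ is even. This proves the invariant for $n+1$.

**The bijection.** The argument also shows that the cells just described lose no comparison. Every successor $Y_n$ fits into its phase, since $|Y_n|+3=n/2\le F_{n-1}$. So an odd phase can be completed without a loss in exactly one way, and an even phase in exactly one way for each successor of $Y_{n-2}$. A valid run cannot stay in a phase forever, because the alarm cell is forced.

Valid runs therefore correspond bijectively to infinite computations $Y_8,Y_{10},\dots$ of $\mathcal N$, and each can be computed from the other. Parts 1 and 2 of Theorem 5 complete the proof. ∎

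### A.5 Proof of Corollary 10

(Part 1.) A deterministic machine has an infinite computation exactly when it does not halt, so Theorem 9 gives hardness.

For membership, an unstable sequence violates one inequality in (1) strictly. Discounted tails are uniformly small, so a finite prefix certifies the violation for all its extensions. By König's lemma, there is no stable sequence exactly when all prefixes of some common length carry such a certificate. This condition is recursively enumerable.

(Part 2.) There is an infinite decidable binary tree with no computable infinite path (see Jockusch and Soare, 1972). Let $\mathcal N$ guess a path one bit at a time and halt if it leaves the tree. Then $\mathcal N$ has infinite computations, but no computable one. Apply Theorem 9.

(Part 3.) Let $\Gamma$ be any twelve-player game. Adding a constant to a player's payoffs does not affect stability, so assume that all payoffs lie in $[0,R]$. Choose integers $H_1>4R/(1-\beta)$ and $H\ge\rho^2H_1$.

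Form a game $\Gamma'$ by adding $H$ to the payoffs of players $2,\dots,12$, and then giving players 2 and 3 a new action $w$. Every profile containing $w$ pays $(H_1,0,\dots,0)$. Any profile in which both play $w$ is a pure Nash equilibrium, and repeating it is stable. A sequence without $w$ is stable in $\Gamma'$ exactly when it is stable in $\Gamma$.

We claim that a stable sequence of $\Gamma'$ uses $w$ in every round or in none. Let $\chi_k\in\{0,1\}$ indicate whether round $k$ uses $w$, and put $\theta_k=\sum_t\beta^t\chi_{k+t}$. Both
$$V_k^{(1)}-H_1\theta_k\qquad\text{and}\qquad V_k^{(2)}-H\Big(\frac1{1-\beta}-\theta_k\Big)$$
lie in $[0,R/(1-\beta)]$. So $V_k\ge V_0$ gives $|\theta_k-\theta_0|<1/4$ for all $k$. Hence $\chi_k=\theta_k-\beta\theta_{k+1}$ is always at distance less than $1/2$ from $(1-\beta)\theta_0$. It is therefore constant, as claimed.

Thus the maximum welfare in $\Gamma'$ is $H_1/(1-\beta)$ if $\Gamma$ has no stable sequence, and at least $11H/(1-\beta)$ otherwise. An approximation within factor $\rho$ would distinguish these cases, contradicting part 1.

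(Part 4.) Membership follows by enumeration, as in Section A.2. For hardness, let $\mathcal N$ be deterministic, with an initial state that is not halting. Modify the checker of Section A.4 so that it moves to a sink after any phase in which $Y_n$ is a halting configuration. On every track, give the sink's loop a digit larger than all other digits. Comparisons that are still tied on reaching the sink are then won.

The resulting game has exactly one stable sequence. If $\mathcal N$ halts, it is eventually constant. Otherwise the bits of its run spell the infinite Fibonacci word, which is not eventually periodic (Lothaire, 2002). ∎

### A.6 Proof of Proposition 12

Put $\eta=\varepsilon(1-\beta)/(2K)$ and $\eta'=\eta/(1-\beta)$. Let $G$ consist of the points of $\eta\mathbb Z^K$ whose coordinates have absolute value at most $R/(1-\beta)+\eta$. For each $z\in G$, form a graph $G_z$ on $G$ with an edge from $x$ to $y$ labeled $a\in A$ whenever
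$$\|x-p(a)-\beta y\|_\infty\le\eta\qquad\text{and}\qquad d_a+\beta z\le x+\eta\mathbf 1 .$$
Call $z$ *feasible* if $G_z$ has an infinite path from $z$. If no point is feasible, report that there is no stable sequence. Otherwise take a feasible $z$ of maximum welfare, and output the labels of an eventually periodic path from $z$ in $G_z$. For fixed $K$ and $\beta$, this takes the stated time.

Given a stable sequence, round each $V_k$ to a nearest point $x_k\in G$. Each coordinate changes by at most $\eta/2$, so $x_0,x_1,\dots$ is a path in $G_{x_0}$. A negative report is therefore correct. Moreover, the welfare of the chosen $z$ is at least that of any stable sequence, minus $K\eta/2$.

Conversely, let $x_0=z,x_1,\dots$ be the output path, and let $V_k$ now denote the utilities of its labels. Summing the first edge condition along the path gives $\|V_k-x_k\|_\infty\le\eta'$. Hence
$$d_{\sigma_k}+\beta V_0\ \le\ x_k+(\eta+\beta\eta')\mathbf 1\ \le\ V_k+2\eta'\mathbf 1 .$$
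Since $2\eta'\le\varepsilon$, the output is $\varepsilon$-stable. Its welfare falls short of that of any stable sequence by at most $K\eta/2+K\eta'\le\varepsilon$. ∎
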